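\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}_n}
\newcommand{\bY}{\mathbf{Y}_n}
\newcommand{\Lim}{\overline{\mathrm{Lim}}\,}

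\begin{document}

\title{Stone's theorem for distributional regression\\ with response-dependent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stone's theorem and its Wasserstein version, due to Dombry, Modeste and Pic, require weights that are computed without looking at the responses. We remove this requirement. The weights may carry $J_n$ nats of information on the responses, provided that the $J_n$ most influential observations have vanishing total influence. This condition is automatic for Stone's weights, and it is optimal in the neighborhood of every sequence of such weights. The theorem holds in Polish spaces and has an almost sure version. For axis-parallel trees with arbitrary data-dependent cuts, we show that locality and growth of the leaves, however slow, give consistency in Wasserstein distance of order $p$ when $\bbE[|Y|^p\log(e+|Y|)]<\infty$. If the logarithm is raised to a power $\alpha\in[0,1)$, the minimal leaf size that guarantees consistency has exact order $(\log n)^{1-\alpha}$ for two or more covariates. As an application, quantile regression forests with regular splits are consistent without honesty, density or smoothness assumptions.
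\end{abstract}

\noindent
\textbf{Keywords:} distributional regression, Wasserstein distance, universal consistency, mutual information, random forests.\\
\textbf{MSC 2020 subject classification:} 62G05, 62G08, 62G20.

\tableofcontents

\section{Introduction}
A probabilistic forecast of a response $Y$ is an estimate of its conditional law given covariates $X$. A common way to produce one is to reweight past responses, with large weights for the observations whose covariates resemble the current ones. In practice the notion of resemblance is often learned from these same responses. This is how quantile regression forests \citep{M06} and distributional random forests \citep{C22} work.

The distribution-free theory does not allow this. \citet{S77} characterized the weights that estimate conditional means consistently, and \citet{DMP} showed that the same three conditions characterize the consistent estimation of conditional laws in Wasserstein distance. In both theorems the weights are functions of the covariates only, which is known as the $X$-property. The restriction is still present in the recent work of \citet{GPWW}, who weaken Stone's domination condition for nearest neighbors in metric spaces. The Wasserstein rates of \citet{BCJ} and \citet{PMK} also use neighborhoods that ignore the responses. The $X$-property cannot simply be deleted: \citet[Section~5.1]{H15} gives response-dependent weights that satisfy Stone's conditions and are inconsistent.

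For trees and forests, two substitutes are in use. The first is honesty, which means that the responses used to place the cuts are not used for prediction \citep{WA18,C22}. The second is to make the leaves large. The tree results of \citet{BFOS}, \citet{LN96} and \citet{N96} ask for many more than $\log n$ observations per leaf, or for $o(n/\log n)$ leaves, and concern bounded or light-tailed responses. \citet{WW15} also need leaves much larger than $\log n$. For conditional distributions, \citet{EM22} treat forests that are not honest but whose leaves have more than $\sqrt n$ observations. Stone's conditions, in comparison, only ask that the leaf size tends to infinity.

This paper extends the theorem of \citet{DMP} to weights that depend on the responses. The $X$-property is replaced by one condition, which says that learning $J$ nats about the responses is harmless when corrupting $J$ of them would be harmless. We prove that this condition is optimal. We then turn to axis-parallel trees, for which no such condition has to be checked, and we find the exact trade-off between the leaf size and the moments of the response.

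Section~\ref{sec:background} recalls the known theorem and defines information and influence. Section~\ref{sec:main} states the general results (Theorems~\ref{thm:main} and~\ref{thm:iff}), the results on trees (Theorems~\ref{thm:tree} and~\ref{thm:sharp}) and their application to forests (Corollary~\ref{cor:qrf}). Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}
\subsection{Stone's theorem in Wasserstein distance}
Let $(\cX,d_\cX)$ and $(\cY,d_\cY)$ be complete separable metric spaces. We fix $y_0\in\cY$, the origin when $\cY=\bbR^d$, and write $|y|=d_\cY(y,y_0)$. Let $(X_i,Y_i)_{i\geq1}$ be independent copies of $(X,Y)\in\cX\times\cY$, independent of $(X,Y)$. The law of $X$ is $\mu$ and the law of $Y$ given $X=x$ is $F_x$. We set $\bX=(X_1,\ldots,X_n)$ and $\bY=(Y_1,\ldots,Y_n)$.

All weights $W_{n1}(x),\ldots,W_{nn}(x)$ in this paper are nonnegative and sum to one. They define the estimator and its integrated error
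\[
\hat F_{n,x}=\sum_{i=1}^nW_{ni}(x)\delta_{Y_i},\qquad \cE_n=\int\cW_p^p(\hat F_{n,x},F_x)\,\mu(\rmd x).
\]
Here $p\geq 1$, and $\cW_p^p(Q,Q')$ is the infimum of $\bbE[d_\cY(Z,Z')^p]$ over all couplings $(Z,Z')$ of $Q$ and $Q'$. Note that $\bbE[\cE_n]=\bbE[\cW_p^p(\hat F_{n,X},F_X)]$. We will use the triangle inequality for $\cW_p$ and the convexity of $\cW_p^p$ under mixtures \citep[Chapter~6 and Theorem~4.8]{V09}.

\begin{theorem}[\citealp{S77,DMP}]\label{thm:DMP}
Let $\cX=\bbR^k$ and $\cY=\bbR^d$, fix $\mu$, and let the weights be functions of $x$ and $\bX$ only. Then $\bbE[\cE_n]\to0$ for all $p\geq1$ and all conditional laws such that $\bbE|Y|^p<\infty$ if and only if
\begin{itemize}
\item[i)] for some $C$, $\bbE[\sum_iW_{ni}(X)g(X_i)]\leq C\,\bbE[g(X)]$ for all $n$ and all measurable $g\geq0$;
\item[ii)] $\sum_iW_{ni}(X)\one_{\{d_\cX(X_i,X)>\varepsilon\}}\to0$ in probability for each $\varepsilon>0$;
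\item[iii)] $\max_iW_{ni}(X)\to0$ in probability.
\end{itemize}
\end{theorem}

\subsection{Information and influence}
From now on the weights are measurable functions
\[
W_{ni}(x)=W_{ni}(x;\bX,T_n).
\]
The random element $T_n$ takes values in a Polish space and stands for whatever has been fitted, such as a bandwidth, a metric or a tree. It may depend on $(\bX,\bY)$ and on auxiliary randomness, but not on the test pair. The choice $T_n=\bY$ shows that this form is no restriction.

Let $\bY'$ be a vector of fresh responses: given $(\bX,\bY,T_n)$, its components $Y_i'$ are independent with laws $F_{X_i}$.

\begin{definition}
The \emph{information} of the weights is the conditional mutual information $I_n=I(T_n;\bY\mid\bX)$, that is, the relative entropy of the law of $(\bX,T_n,\bY)$ with respect to the law of $(\bX,T_n,\bY')$. The \emph{influence} of observation $i$ and the \emph{influence profile} are
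\[
\pi_{ni}=\int W_{ni}(x)\,\mu(\rmd x),\qquad
\Pi_n(s)=\max_{S\subset\{1,\ldots,n\},\ |S|\leq s}\ \sum_{i\in S}\pi_{ni}.
\]
\end{definition}

The influences sum to one. Under the $X$-property one can take $T_n$ constant, and then $I_n=0$. If $T_n$ takes at most $N$ values, then $I_n\leq\log N$.

We treat two modes of convergence together. For random variables $Z_n\geq0$, define
\[
\Lim Z_n=\begin{cases}\limsup_n\bbE[Z_n]&\text{in the \emph{mean mode},}\\
\operatorname{ess\,sup}\,\limsup_nZ_n&\text{in the \emph{almost sure mode}.}\end{cases}
\]
In both modes $\Lim$ is monotone, subadditive and positively homogeneous, and $Z_n\to0$ means $\Lim Z_n=0$.

\section{Main results}\label{sec:main}
\subsection{Stone's theorem for response-dependent weights}
Let $(J_n)$ be a sequence of positive integers. Consider the following conditions, to be read in either mode:
\begin{itemize}
\item[(S1)] $\sup_{A:\,\mu(A)\leq\delta}\ \Lim\sum_i\pi_{ni}\one_A(X_i)\to0$ as $\delta\to0$;
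\item[(S2)] $\Lambda_n(\varepsilon):=\int\sum_iW_{ni}(x)\one_{\{d_\cX(X_i,x)>\varepsilon\}}\,\mu(\rmd x)\to0$ for each $\varepsilon>0$;
\item[(S3)] $\int\max_iW_{ni}(x)\,\mu(\rmd x)\to0$;
\item[(S4)] $\Pi_n(J_n)\to0$;
\item[(T$_p$)] $\tau_p(M):=\Lim\sum_i\pi_{ni}|Y_i|^p\one_{\{|Y_i|>M\}}\to0$ as $M\to\infty$.
\end{itemize}
In the mean mode, (S2) and (S3) are ii) and iii). Conditions (S1) and (T$_p$) take the place of i), and (S4) takes the place of the $X$-property.

\begin{theorem}\label{thm:main}
Assume that $I_n\leq J_n$ and that (S1)--(S4) hold in the mean mode. Then, in this mode,
\begin{equation}\label{eq:setwise}
\int|\hat F_{n,x}(B)-F_x(B)|\,\mu(\rmd x)\longrightarrow0\quad\text{for every Borel set }B\subset\cY,
\end{equation}
and, for every $p\geq1$ such that $\bbE|Y|^p<\infty$,
\begin{equation}\label{eq:wass}
\cE_n\longrightarrow0\quad\text{if and only if (T$_p$) holds.}
\end{equation}
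If $T_n$ takes at most $e^{J_n}$ values and $J_n\geq\log n$, the same statement is true with conditions and conclusions read in the almost sure mode.
\end{theorem}

The consistency part of Theorem~\ref{thm:DMP} is the case $I_n=0$, $J_n=1$. Indeed, i) with $g=\one_A$ gives (S1). Under the $X$-property, conditioning on $\bX$ and using i) with $g(x)=\bbE[|Y|^p\one_{\{|Y|>M\}}\mid X=x]$ gives (T$_p$). Finally $\Pi_n(1)\leq\int\max_iW_{ni}\,\rmd\mu$, so that (S4) follows from iii).

At the other end, suppose that all influences are at most $C/n$. Then (S1) holds, (T$_p$) holds whenever $\bbE|Y|^p<\infty$, and (S4) reduces to $J_n=o(n)$. Such weights may be selected among $e^{o(n)}$ candidates, in any way, using the very responses that they average. This is so however slowly the largest weight tends to zero.

The next result shows that (S4) is the exact condition. It gives the amount of information that any given sequence of Stone's weights can absorb.

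\begin{theorem}\label{thm:iff}
Let $\cX=\bbR^k$ and $\cY=\bbR^d$, and fix $\mu$ and $(J_n)$. Let $V_{ni}$ be weights with the $X$-property, with influence profile $\Pi_n^V$. The following are equivalent.
\begin{itemize}
\item[a)] The weights $V_{ni}$ satisfy i)--iii), and $\bbE[\Pi^V_n(J_n)]\to0$.
\item[b)] For all $p\geq1$, all conditional laws such that $\bbE|Y|^p<\infty$ and all weights such that $W_{ni}\leq3V_{ni}$ and $I_n\leq J_n$, one has $\bbE[\cW_p^p(\hat F_{n,X},F_X)]\to0$.
\end{itemize}
\end{theorem}

The cost of using the responses twice can also be bounded for finite $n$.

\begin{proposition}\label{prop:price}
Assume that $\cY$ has diameter $\Delta<\infty$ and that $I_n\leq J_n$. Let $\cE_n'$ be the error obtained when the same weights are applied to the fresh responses $\bY'$. Then
\[
\big|\bbE[\cE_n]-\bbE[\cE_n']\big|\leq2\Delta^p\sqrt{\bbE[\Pi_n(J_n)]}.
\]
\end{proposition}

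The idea of bounding a selection bias by mutual information is due to \citet{RZ16} and \citet{XR17}. We apply it after integration in $x$. The information is then compared with the number of observations that matter globally, which is typically of order $n$, and not with the size of one neighborhood.

\subsection{Optimal leaf size for trees}
Let $\cX=\bbR^k$. A \emph{tree partition} is obtained from $\{\bbR^k\}$ by finitely many cuts, each of which replaces a cell $A$ by $A\cap\{x^{(j)}\leq t\}$ and $A\cap\{x^{(j)}>t\}$. The final cells are the leaves. Let $N_n(A)$ be the number of $i\leq n$ with $X_i\in A$. If every leaf contains an observation, the \emph{tree weights} are
\[
W_{ni}(x)=\frac{\one_A(X_i)}{N_n(A)},\qquad A\text{ the leaf containing }x.
\]
The partition may be any measurable function of $(\bX,\bY)$ and of auxiliary randomness. No assumption is made on $\mu$. The following inequality holds for all trees at once and plays the role of condition i).

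\begin{proposition}\label{prop:tree}
There is a constant $C_k$, depending only on $k$, and for each $n\geq2$ an event $\Omega_n$, such that $\bbP(\Omega_n^c\mid X_i,Y_i)\leq n^{-2}$ for all $i\leq n$ and the following holds on $\Omega_n$. For every integer $m\geq1$ and every tree partition with at least $m$ observations in each leaf,
\[
\Pi_n(s)\leq C_k\,\frac sn\Big(1+\frac{\log(n/s)}{m}\Big),\qquad s=1,\ldots,n.
\]
\end{proposition}

Thus every tree satisfies (S4) when $J_n=o(n)$. Moreover, the proof of Lemma~\ref{lem:count} shows that a tree with $L$ leaves, whose cuts are placed midway between observations, can be described with $O(L\log(en/L))$ nats once the covariates are known. This is $o(n)$ as soon as $L=o(n)$, which explains why trees do not need the $X$-property. The precise result allows any position of the cuts and any number of leaves.

\begin{theorem}\label{thm:tree}
Consider tree weights that satisfy (S2) and (S3), in the mean mode or in the almost sure mode. Then \eqref{eq:setwise} holds in the same mode. Let furthermore $p\geq1$ and $\alpha\in[0,1]$ be such that
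\begin{equation}\label{eq:moment}
\bbE\big[|Y|^p\log^\alpha(e+|Y|)\big]<\infty.
\end{equation}
If $\alpha<1$, assume that every leaf contains at least $c(\log n)^{1-\alpha}$ observations, for some constant $c>0$. Then $\cE_n\to0$ in the same mode.
\end{theorem}

For $\alpha=1$, Stone's conditions ii) and iii) are therefore sufficient by themselves. For $\alpha=0$, the moment assumption is that of Theorem~\ref{thm:DMP}, and leaves of size $c\log n$ are enough for any $c>0$. The whole trade-off is sharp.

\begin{theorem}\label{thm:sharp}
Let $k\geq2$, $p\geq1$ and $\alpha\in[0,1)$. Let $1\leq m_n\leq n$ be integers with $m_n\to\infty$, $m_n/n\to0$ and
\[
\liminf_{n\to\infty}\ m_n/(\log n)^{1-\alpha}=0.
\]
There exist a law on $\bbR^k\times\bbR$ satisfying \eqref{eq:moment} and trees with at least $m_n$ observations in each leaf, satisfying (S2) and (S3) in both modes, such that $\cE_n\to\infty$ in probability along a subsequence.
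\end{theorem}

\begin{remark}
Condition (S3) is necessary for a tree whenever $F_x$ has infinite support for $\mu$-almost all $x$. In that case the $\cW_p$ distance $e_r(x)$ from $F_x$ to the closed set of measures with at most $r$ support points is positive. The leaves with at most $r$ observations have total mass at most $\mu(e_r<\delta)+\delta^{-p}\cE_n$ for every $\delta>0$, so this mass tends to zero if $\cE_n$ does.
\end{remark}

\begin{remark}
Controlling a data-dependent partition by counting its traces on the sample is the method of \citet{LN96} and \citet{N96}. Their tree results charge $\log n$ nats to each cut, and Lemma~\ref{lem:count} lowers this to $\log(en/L)$ for axis-parallel cuts. For bounded responses, shrinking cells and $o(n)$ leaves, this count could also be inserted in their general theorems. The treatment of unbounded responses and the exact threshold rest on Proposition~\ref{prop:tree}. We make no claim about oblique cuts or about forests of fully grown trees.
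\end{remark}

\subsection{Applications}
A forest averages $\hat F_{n,x}$ over finitely or infinitely many identically distributed randomizations of a tree. Its risk is at most the risk of one tree, by convexity. Hence the mean mode conclusions of Theorem~\ref{thm:tree} pass from a tree to the forest. If each tree and its weights are computed on a subsample of size $a_n\to\infty$, drawn without replacement, the same holds with $a_n$ in place of $n$.

Greedy splitting does not by itself guarantee the locality condition (S2). It does hold under the following rules, taken from \citet{M06}, where $\beta>0$ and $\gamma\in(0,1/2]$ are constants:
\begin{itemize}
\item[(F1)] each leaf has between $m_n$ and $M_n$ observations, with $m_n\to\infty$ and $M_n/n\to0$;
\item[(F2)] each cut leaves at least a fraction $\gamma$ of the observations of the cell on either side;
\item[(F3)] in each cell with more than $M_n$ observations, given the sample and the cuts above that cell, each coordinate is the one cut with probability at least $\beta$.
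\end{itemize}
Subject to these rules, the cuts may optimize any criterion based on the responses. Such trees exist, for instance, when the coordinates of $X$ have no atoms, $\gamma\leq1/3$ and $m_n/\gamma\leq M_n\leq n$.

\begin{corollary}\label{cor:qrf}
For every law of $(X,Y)$, a forest whose trees satisfy (F1)--(F3) satisfies \eqref{eq:setwise} in the mean mode. Moreover $\bbE[\cW_p^p(\hat F_{n,X},F_X)]\to0$ if $\bbE[|Y|^p\log(e+|Y|)]<\infty$, and also if $\bbE|Y|^p<\infty$ and $\liminf m_n/\log n>0$.
\end{corollary}

The theorem of \citet{M06} is pointwise in $x$. It assumes a uniform design and a conditional distribution function that is Lipschitz in $x$, and its proof treats the weights as independent of the responses; see the discussion by \citet{EM22}. Corollary~\ref{cor:qrf} concerns the integrated error and needs none of this.

\begin{example}[quantiles]
Let $\cY=\bbR$ and $u\in(0,1)$, and suppose that $F_X^{-1}$ is almost surely continuous at $u$. By \eqref{eq:setwise}, every subsequence has a further subsequence along which, almost surely, $\hat F_{n,X}((-\infty,z])\to F_X((-\infty,z])$ for all rational $z$. Hence the forest quantile $\hat F_{n,X}^{-1}(u)$ tends to $F_X^{-1}(u)$ in probability, with no moment assumption and no growth rate for $m_n$.
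\end{example}

\begin{example}[means and tail expectations]
For $\cY=\bbR^d$, the mean is $1$-Lipschitz for $\cW_p$. For $\cY=\bbR$, the tail expectation above level $u$ is $(1-u)^{-1}$-Lipschitz for $\cW_1$, and hence for $\cW_p$ \citep[Example~4]{DMP}. Under the assumptions of Corollary~\ref{cor:qrf} for order $p$, the forest estimates of both quantities converge in $\mathrm L^p$.
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorems~\ref{thm:main}--\ref{thm:iff} and Proposition~\ref{prop:price}}
For a Borel set $B\subset\cY$, define the noise term
\[
R_n(B)=\int\Big|\sum_{i=1}^nW_{ni}(x)\big(\one_B(Y_i)-F_{X_i}(B)\big)\Big|\,\mu(\rmd x).
\]
The first lemma reduces everything to this term. It makes no assumption on how the weights depend on the responses.

\begin{lemma}\label{lem:reduction}
In either mode, assume (S1), (S2) and that $R_n(B)\to0$ for every Borel set $B$. Then \eqref{eq:setwise} holds, and \eqref{eq:wass} holds whenever $\bbE|Y|^p<\infty$.
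\end{lemma}

\begin{proof}
Fix $B$ and $\delta>0$, and put $f(x)=F_x(B)$. Choose a Lipschitz function $\psi:\cX\to[0,1]$ with $\int|f-\psi|\,\rmd\mu\leq\delta^2$. The set $A=\{|f-\psi|>\delta\}$ has $\mu(A)\leq\delta$. Passing from $f(X_i)$ to $\psi(X_i)$, then to $\psi(x)$, then to $f(x)$, we get
\begin{multline*}
\int|\hat F_{n,x}(B)-f(x)|\,\mu(\rmd x)\\
\leq R_n(B)+\Big(\delta+\sum_i\pi_{ni}\one_A(X_i)\Big)+\big(\mathrm{Lip}(\psi)\,\varepsilon+\Lambda_n(\varepsilon)\big)+\delta^2.
\end{multline*}
Apply $\Lim$, let $\varepsilon\to0$ and then $\delta\to0$. This proves \eqref{eq:setwise}.

Assume (T$_p$) and fix $M,\eta>0$. By separability, the ball $\{|y|\leq M\}$ has a Borel partition $B_0,\ldots,B_r$ in which $B_1,\ldots,B_r$ are nonempty with diameter at most $\eta$ and $\bbP(Y\in B_0)\leq(\eta/M)^p$. Put $B_{r+1}=\{|y|>M\}$. Let $q$ map $B_l$ to one of its points for $1\leq l\leq r$, and map $B_0\cup B_{r+1}$ to $y_0$. Then
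\[
d_\cY(y,q(y))^p\leq g(y):=\eta^p+M^p\one_{B_0}(y)+|y|^p\one_{\{|y|>M\}}.
\]
The range of $q$ has diameter at most $2M$. The triangle inequality through the images of $\hat F_{n,x}$ and $F_x$ under $q$ gives
\[
\cW_p^p(\hat F_{n,x},F_x)\leq3^{p-1}\Big(\int g\,\rmd\hat F_{n,x}+\int g\,\rmd F_x+(2M)^p\sum_{l=0}^{r+1}|\hat F_{n,x}(B_l)-F_x(B_l)|\Big).
\]
Integrate in $x$ and use \eqref{eq:setwise}, both for the last sum and for $\hat F_{n,x}(B_0)$. We obtain
\[
\Lim\cE_n\leq3^{p-1}\big(4\eta^p+\tau_p(M)+\bbE[|Y|^p\one_{\{|Y|>M\}}]\big),
\]
which tends to zero as $\eta\to0$ and $M\to\infty$.

Conversely, distinguishing the cases $|y'|\geq|y|/2$ and $|y'|<|y|/2$ shows that
\[
|y|^p\one_{\{|y|>M\}}\leq2^pd_\cY(y,y')^p+2^p|y'|^p\one_{\{|y'|>M/2\}}.
\]
Integrate against an optimal coupling of $\hat F_{n,x}$ and $F_x$, and then in $x$. If $\cE_n\to0$, this gives $\tau_p(M)\leq2^p\bbE[|Y|^p\one_{\{|Y|>M/2\}}]$, and (T$_p$) follows.
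\end{proof}

The second lemma decouples the weights from the responses. It uses two classical facts. If $H$ is a function of independent variables that changes by at most $c_i$ when the $i$-th variable is changed, then \citep{McD89}
\begin{equation}\label{eq:mcd}
\bbE\big[e^{\lambda(H-\bbE H)}\big]\leq e^{\lambda^2\sum_ic_i^2/8},\qquad\lambda\in\bbR.
\end{equation}
For probability measures $Q,Q'$ and bounded measurable $\Phi$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\int\Phi\,\rmd Q\leq\mathrm{KL}(Q\,\|\,Q')+\log\int e^\Phi\,\rmd Q'.
\end{equation}

\begin{lemma}\label{lem:decouple}
Let $G(\mathbf y)=G(\bX,T_n,\mathbf y)\in[0,1]$ be measurable, and assume that changing $y_i$ changes $G$ by at most $\pi_{ni}$. Put $\bar G=\bbE[G(\bY')\mid\bX,T_n]$, and let $J\geq1$ be an integer.
\begin{itemize}
\item[1)] If $I_n\leq J$, then $|\bbE[G(\bY)-\bar G]|\leq2\sqrt{\bbE[\Pi_n(J)]}$.
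\item[2)] If $T_n$ takes at most $e^J$ values and $J\geq\log n$, then for each $\eta>0$, with probability at least $1-n^{-2}$,
\[
G(\bY)\leq\bar G+3\eta+(1+1/\eta)\,\Pi_n(J).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_n(J)$. Let $S$ consist of the $\min(J,n)$ indices with the largest influences, ties being broken by index. Both $S$ and $\Pi$ are functions of $(\bX,T_n)$. For $i\notin S$ we have $\pi_{ni}\leq\Pi/J$, and therefore $\sum_{i\notin S}\pi_{ni}^2\leq\Pi/J$.

Let $H(\mathbf y)$ be obtained from $G(\mathbf y)$ by integrating each $y_i$, $i\in S$, against $F_{X_i}$. Then $|G-H|\leq\Pi$, and the mean of $H$ under $\bigotimes_iF_{X_i}$ is $\bar G$. The function $H$ does not depend on $y_i$ for $i\in S$, and changes by at most $\pi_{ni}$ when another $y_i$ is changed. By \eqref{eq:mcd}, the bounded function
\[
\Phi(\bX,T_n,\mathbf y)=\lambda\big(H(\mathbf y)-\bar G\big)-\frac{\lambda^2\Pi}{8J}
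\]
satisfies, for all fixed $\mathbf x$ and $t$,
\begin{equation}\label{eq:exp}
\int e^{\Phi(\mathbf x,t,\mathbf y)}\prod_{i=1}^nF_{x_i}(\rmd y_i)\leq1.
\end{equation}

For 1), apply \eqref{eq:dv} to the laws of $(\bX,T_n,\bY)$ and $(\bX,T_n,\bY')$. With \eqref{eq:exp}, it gives
\[
\lambda\,\bbE[H(\bY)-\bar G]\leq J+\frac{\lambda^2\bbE[\Pi]}{8J},\qquad\lambda\in\bbR.
\]
Optimizing in $\lambda$ yields $|\bbE[H(\bY)-\bar G]|\leq\sqrt{\bbE[\Pi]/2}$. Replacing $H$ by $G$ costs at most $\bbE[\Pi]\leq\sqrt{\bbE[\Pi]}$.

For 2), Markov's inequality and \eqref{eq:exp} give $\bbP(\Phi(\bX,t,\bY)>3J)\leq e^{-3J}$ for each value $t$. By a union bound, $\Phi(\bX,T_n,\bY)\leq3J$ with probability at least $1-e^{-2J}\geq1-n^{-2}$. For $\lambda=J/\eta$, this reads $H(\bY)-\bar G\leq3\eta+\Pi/(8\eta)$. We conclude with $G\leq H+\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:decouple} to $G=R_n(B)$, viewed as a function of the responses with the weights held fixed. It lies in $[0,1]$ and has the required bounded differences. The variables $\one_B(Y_i')-F_{X_i}(B)$ are conditionally independent and centered, so that
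\[
\bar G\leq\int\Big(\sum_iW_{ni}^2\Big)^{1/2}\rmd\mu\leq\Big(\int\max_iW_{ni}\,\rmd\mu\Big)^{1/2}.
\]
By (S3), $\bar G\to0$ in the mode considered. In the mean mode, 1) and (S4) give $R_n(B)\to0$. In the almost sure mode, 2), (S4) and the Borel--Cantelli lemma give $\Lim R_n(B)\leq3\eta$ for all $\eta>0$. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume a). As explained after Theorem~\ref{thm:main}, the weights $V_{ni}$ satisfy (S1)--(S3) and (T$_p$) in the mean mode, and they satisfy (S4) by assumption. All five conditions pass to any weights $W_{ni}\leq3V_{ni}$. Theorem~\ref{thm:main} gives b).

Assume b). The choice $W=V$ and Theorem~\ref{thm:DMP} give i)--iii). Next let $Y=(\sigma,0,\ldots,0)$, where $\sigma$ is a symmetric sign independent of $X$, and let $\sigma_i$ be the sign of observation $i$. Let $S$ consist of the $\min(J_n,n)$ indices with the largest influences for $V$; it is a function of $\bX$. The list $T_n$ of the signs $\sigma_i$, $i\in S$, takes at most $2^{J_n}$ values, so that $I_n\leq J_n$. Define
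\[
W_{ni}(x)=\frac{V_{ni}(x)\big(1+\frac12\sigma_i\one_S(i)\big)}{\sum_jV_{nj}(x)\big(1+\frac12\sigma_j\one_S(j)\big)}.
\]
The denominator lies in $[1/2,3/2]$, hence $W_{ni}\leq3V_{ni}$. Since $F_x$ is centered,
\[
\cW_1(\hat F_{n,x},F_x)\geq\Big|\sum_iW_{ni}(x)\sigma_i\Big|\geq\frac13\sum_{i\in S}V_{ni}(x)-\frac23\Big|\sum_iV_{ni}(x)\sigma_i\Big|.
\]
Taking expectations at $x=X$, we get
\[
\bbE[\Pi_n^V(J_n)]\leq3\,\bbE[\cW_1(\hat F_{n,X},F_X)]+2\,\bbE[\max_iV_{ni}(X)]^{1/2}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Any coupling of $\sum_iw_i\delta_{y_i}$ with $F_x$ can be written $\sum_iw_i\,\delta_{y_i}\otimes\nu_i$, with probability measures $\nu_i$. If $y_i$ is changed and the $\nu_j$ are kept, the transport cost changes by at most $w_i\Delta^p$. Thus Lemma~\ref{lem:decouple} applies to $G=\cE_n/\Delta^p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree} and Theorems~\ref{thm:tree}--\ref{thm:sharp}}
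Let $\cD_s$ be the class of all unions of at most $s$ leaves of a tree partition. The tree itself may be arbitrarily large. Put $h_n(s)=s\log(en/s)$ and $h_n(0)=0$. This function is increasing and concave on $[0,n]$, and $h_n(s)\geq\log(en)$ for $1\leq s\leq n$.

\begin{lemma}\label{lem:count}
Let $c_k=(2k+1)(1+\log(16k))$. For $1\leq s\leq n$ and any $x_1,\ldots,x_n\in\bbR^k$, the number of sets $\{i:x_i\in D\}$, $D\in\cD_s$, is at most $\exp(c_kh_n(s))$.
\end{lemma}

\begin{proof}
We first reduce the size of the tree. Consider $s'\leq s$ nonempty leaves. If $s'\geq2$, the hyperplane used at their last common ancestor divides them into two nonempty groups and divides none of the leaves themselves. Use it as the first cut of a new tree, and repeat within each group. This produces $s'$ cells, each containing exactly one of the given leaves. A leaf is a box, so at most $2k$ further cuts isolate it in its cell. Adding arbitrary cuts if needed, we see that every $D\in\cD_s$ is a union of leaves of a tree with exactly $L=(2k+1)s$ leaves, some of which may be empty.

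Now record the shape of this tree, the coordinate used at each cut, the leaves that belong to $D$, and the number of indices $i$ in each leaf. These data determine $\{i:x_i\in D\}$. Indeed, the leaf counts give the number of indices sent to the left at the root. The sets $\{i:x_i^{(j)}\leq t\}$ are nested in $t$, so this number determines which indices are sent to the left. The same argument then applies to each child. The number of possible records is at most
\[
4^L\,k^L\,2^L\binom{n+L}{L}\leq\Big(8ke\,\frac{n+L}{L}\Big)^L\leq\Big(16k\,\frac{en}{s}\Big)^{(2k+1)s}\leq e^{c_kh_n(s)}.\qedhere
\]
\end{proof}

We also use the relative deviation inequality of Vapnik and Chervonenkis, in the form given by \citet{AS93}. If $\nu_N$ is the empirical measure of $N$ independent points with law $\mu$, and a class $\cD$ has at most $K$ traces on any $2N$ points, then
\begin{equation}\label{eq:vc}
\bbP\big(\exists D\in\cD:\ \mu(D)-\nu_N(D)>\varepsilon\sqrt{\mu(D)}\big)\leq4Ke^{-N\varepsilon^2/4}.
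\end{equation}
There is no measurability issue for $\cD_s$, since its members are pointwise limits of members with rational thresholds.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Call a set $D$ \emph{deficient} if $n\mu(D)>4N_n(D)$. Let $b=32(2c_k+3)$, and let $\Omega_n$ be the event that
\[
n\mu(D)\leq b\,h_n(s)\quad\text{for all }1\leq s\leq n\text{ and all deficient }D\in\cD_s.
\]
Fix $i$ and let $\nu$ be the empirical measure of the $n-1$ covariates other than $X_i$. A deficient set has $\nu(D)\leq2N_n(D)/n<\mu(D)/2$. So, on $\Omega_n^c$, there are $s$ and $D\in\cD_s$ such that
\[
\mu(D)-\nu(D)>\tfrac12\sqrt{b\,h_n(s)/n}\,\sqrt{\mu(D)}.
\]
This last event is independent of $(X_i,Y_i)$. We bound its probability by \eqref{eq:vc} and Lemma~\ref{lem:count}. Since $h_{2n}(s)\leq2h_n(s)$ and $n-1\geq n/2$, we get
\[
\bbP(\Omega_n^c\mid X_i,Y_i)\leq\sum_{s=1}^n4e^{(2c_k-b/32)h_n(s)}\leq4n(en)^{-3}\leq n^{-2}.
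\]

We now work on $\Omega_n$. Let $S$ be a set of $s$ indices, and for each leaf $A$ let $s_A$ be the number of $i\in S$ with $X_i\in A$. Then
\[
\sum_{i\in S}\pi_{ni}=\sum_A\mu(A)\frac{s_A}{N_n(A)}.
\]
The leaves that are not deficient contribute at most $4s/n$. For the others we use $s_A/N_n(A)\leq\min(s_A,m)/m$. For $1\leq j\leq m$, let $D_j$ be the union of the deficient leaves with $s_A\geq j$, and let $\ell_j$ be their number. Then $\sum_j\ell_j\leq s$, and $D_j$ is either empty or a deficient member of $\cD_{\ell_j}$. By concavity and monotonicity of $h_n$, the deficient leaves contribute at most
\[
\frac1m\sum_{j=1}^m\mu(D_j)\leq\frac b{nm}\sum_{j=1}^mh_n(\ell_j)\leq\frac bn\,h_n\Big(\frac sm\Big)=b\,\frac sn\,\frac{1+\log m+\log(n/s)}{m}.
\]
As $1+\log m\leq m$, the result follows with $C_k=b+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For the first assertion take $\alpha=1$; the moment assumption is used only in Step~3. Let $\phi(u)=u\log^\alpha(e/u)$, with $\phi(0)=0$. This function is continuous and increasing on $[0,1]$. Since $\log(n/s)\leq(\log n)^{1-\alpha}\log^\alpha(en/s)$, Proposition~\ref{prop:tree} and the assumption on the leaf size give a constant $C$ such that, on $\Omega_n$,
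\begin{equation}\label{eq:phi}
\sum_{i\in S}\pi_{ni}\leq C\phi(|S|/n)\quad\text{for all }S\subset\{1,\ldots,n\}.
\end{equation}
Indicators of events with probability $O(n^{-2})$ tend to zero in both modes. We check (S1), the noise condition and (T$_p$), after which Lemma~\ref{lem:reduction} gives the theorem.

\medskip
Step 1: condition (S1). By \eqref{eq:phi}, $\sum_i\pi_{ni}\one_A(X_i)\leq C\phi(N_n(A)/n)+\one_{\Omega_n^c}$. The law of large numbers gives $\Lim\sum_i\pi_{ni}\one_A(X_i)\leq C\phi(\mu(A))$ in both modes.

\medskip
Step 2: the noise. Fix $B$, put $\zeta_i=\one_B(Y_i)-F_{X_i}(B)$, and let $\bar\zeta_A$ be the average of the $\zeta_i$ in the leaf $A$. Then $R_n(B)=\sum_A\mu(A)|\bar\zeta_A|$. Fix $\eta>0$ and an integer $r\geq1$. Let $D^+$ be the union of the leaves with at least $r$ observations and $\bar\zeta_A>\eta$, and define $D^-$ in the same way with $\bar\zeta_A<-\eta$. On a leaf with fewer than $r$ observations the largest weight exceeds $1/r$. Hence
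\begin{equation}\label{eq:noise}
R_n(B)\leq\eta+r\int\max_iW_{ni}\,\rmd\mu+\mu(D^+\cup D^-).
\end{equation}
Both $D^+$ and $D^-$ belong to $\cD_s$ with $s=\lceil n/r\rceil$, and so
\[
\eta\,N_n(D^+\cup D^-)\leq2Z_n,\qquad Z_n=\sup_{D\in\cD_s}\Big|\sum_i\zeta_i\one_D(X_i)\Big|.
\]
Given $\bX$, the $\zeta_i$ are independent and centered, and each lies in an interval of length one. Hoeffding's inequality and Lemma~\ref{lem:count} give
\[
\bbP\Big(Z_n>\sqrt{(c_k+1)\,n\,h_n(s)}\Big)\leq2e^{-(c_k+2)h_n(s)}\leq n^{-2}.
\]
Moreover $h_n(s)/n\to\log(er)/r$. Thus, for large $n$ and with probability at least $1-n^{-2}$,
\[
\frac{N_n(D^+\cup D^-)}{n}\leq u_r:=\min\Big(1,\ \frac3\eta\sqrt{\frac{(c_k+1)\log(er)}{r}}\Big).
\]
The mass of a union of leaves equals the total influence of the observations that it contains. Therefore \eqref{eq:phi}, \eqref{eq:noise} and (S3) give $\Lim R_n(B)\leq\eta+C\phi(u_r)$. Let $r\to\infty$ and then $\eta\to0$.

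\medskip
Step 3: condition (T$_p$). Put $\xi_i=|Y_i|^p\one_{\{|Y_i|>M\}}$, and let $v_n(t)$ be the fraction of indices $i\leq n$ with $\xi_i>t$. On $\Omega_n$, \eqref{eq:phi} gives
\[
\sum_i\pi_{ni}\xi_i=\int_0^\infty\sum_{i:\,\xi_i>t}\pi_{ni}\,\rmd t\leq C\int_0^\infty\phi(v_n(t))\,\rmd t.
\]
For $v\in[0,1]$ and $w\in(0,1]$ we have $\phi(v)\leq\phi(w)+v\log^\alpha(e/w)$, as one sees by separating the cases $v\leq w$ and $v>w$. With $w=\delta(1+t)^{-2}$ and $0<\delta\leq1$, this yields
\[
\int_0^\infty\phi(v_n(t))\,\rmd t\leq\int_0^\infty\phi\Big(\frac{\delta}{(1+t)^2}\Big)\rmd t+\frac1n\sum_{i=1}^n\xi_i\log^\alpha\Big(\frac{e(1+\xi_i)^2}{\delta}\Big).
\]
The summands are independent, identically distributed and, by \eqref{eq:moment}, integrable. The remaining term $\one_{\Omega_n^c}\sum_i\pi_{ni}\xi_i$ is almost surely zero for large $n$. Its mean is at most $\sum_i\bbE[\xi_i\one_{\Omega_n^c}]\leq\bbE[\xi_1]/n$, by the conditional bound in Proposition~\ref{prop:tree}. So, in both modes,
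\[
\tau_p(M)\leq C\int_0^\infty\phi\Big(\frac{\delta}{(1+t)^2}\Big)\rmd t+C\,\bbE\Big[\xi_1\log^\alpha\Big(\frac{e(1+\xi_1)^2}{\delta}\Big)\Big].
\]
By dominated convergence, the second term tends to zero as $M\to\infty$ for fixed $\delta$, and the first tends to zero as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We work in $\bbR^2$ and set any further coordinates to zero. The law of $X$ is made of one cluster of atoms for each term of a sequence $3\leq n_1<n_2<\cdots$. When $j$ is fixed, we abbreviate
\[
n=n_j,\qquad m=m_{n_j},\qquad K=3\lceil\sqrt n\rceil,\qquad\lambda=\tfrac14\log n.
\]
The assumptions allow us to choose the $n_j$ so that
\[
(\log n)^{1-\alpha}/m\geq4^j\qquad\text{and}\qquad(2m+K\lambda)/n\leq2^{-j-1}.
\]
Cluster $j$ consists of an atom $z_j=(j,0)$ of mass $2m/n$ and of $K$ atoms
\[
x_{jl}=\big(j+l/(2K),\ K+1-l\big),\qquad1\leq l\leq K,
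\]
of mass $\lambda/n$ each. The remaining mass, which is at least $1/2$, is put at the origin. Let $Y=y_j$ if $X=z_j$ and $Y=0$ at all other atoms, where $y_j>0$ is defined by
\[
y_j^p=\frac{n}{2m}\,\frac{2^{-j}}{(\log n)^\alpha}.
\]
As $y_j\leq n_j$, the moment in \eqref{eq:moment} is at most $\sum_j2^{-j}(\log(e+n_j)/\log n_j)^\alpha<\infty$.

For the sample of size $n=n_j$, let $E_j$ be the following event. The origin, the atom $z_j$, the set $\{x_{jl}:l\leq K/3\}$ and the set $\{x_{jl}:l>2K/3\}$ each receive at least $m$ observations, and some $x_{jl}$ with $K/3<l\leq2K/3$ receives none. For large $j$, the four counts are binomial with means at least $2m$, and $m\to\infty$. The number of empty atoms in the middle third has mean $\lceil\sqrt n\rceil(1-\lambda/n)^n\sim n^{1/4}$. Its variance is at most its mean, because the emptiness indicators are negatively correlated. Chebyshev's inequality gives $\bbP(E_j)\to1$.

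We now define the trees. If $n=n_j$ and $E_j$ occurs, let $x_{jl}$ be the first empty atom in the middle third. Begin with three cuts, made in the order written, which isolate
\[
A^*=\{x^{(1)}>j-1/4\}\cap\{x^{(1)}\leq j+l/(2K)\}\cap\{x^{(2)}\leq K+1-l\}.
\]
The only atoms in $A^*$ are $z_j$ and $x_{jl}$. The three other cells contain the origin, the last third and the first third of the $x_{jl}$, respectively. So all four cells have at least $m$ observations. In all other cases, begin with the trivial partition. Then keep cutting, according to any fixed measurable rule, as long as some cell has a cut that leaves at least $m_n$ observations on either side.

The cell $A^*$ is never cut, because all its observations are located at $z_j$. On $E_j$, the estimate at $x_{jl}$ is thus $\delta_{y_j}$ while the true law is $\delta_0$. Hence
\[
\cE_{n_j}\geq\frac\lambda n\,y_j^p=\frac{2^{-j}(\log n)^{1-\alpha}}{8m}\geq\frac{2^j}{8}.
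\]

Condition (S3) holds since $m_n\to\infty$. For (S2), let $H$ be a finite set of atoms and $a\in H$. Almost surely, for large $n$, each atom of $H$ has at least $m_n$ observations. No leaf can then contain two of them, since they could be separated by an admissible cut. Consequently
\[
\limsup_n\sum_iW_{ni}(a)\one_{\{X_i\neq a\}}\leq\lim_n\frac{N_n(H^c)}{N_n(\{a\})}=\frac{\mu(H^c)}{\mu(\{a\})}\quad\text{a.s.}
\]
Let $H$ increase to the set of all atoms. Dominated convergence gives (S2) in both modes.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:qrf}}
\begin{proof}[Proof of Corollary~\ref{cor:qrf}]
By convexity and Theorem~\ref{thm:tree}, it is enough to check (S2) and (S3) for one tree in the mean mode. Condition (S3) follows from $m_n\to\infty$.

Fix an increasing homeomorphism from $\bbR$ onto $(0,1)$, and let $w_j(A)\leq1$ be the length of the image of the $j$-th side of a box $A$. By (F2), a cell at depth $r$ has at least $\gamma^rn$ observations. So every cell at depth less than
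\[
r_n=\big\lfloor\log(n/M_n)/\log(1/\gamma)\big\rfloor
\]
has more than $M_n$ observations and is cut, and $r_n\to\infty$.

Let such a cell $A$ have children $A'$ and $A''$, and consider
\[
N_n(A')w_j(A')+N_n(A'')w_j(A'').
\]
If the cut uses a coordinate other than $j$, this sum equals $N_n(A)w_j(A)$. If it uses coordinate $j$, the sum is at most $(1-\gamma)N_n(A)w_j(A)$, by (F2) and because $w_j(A')+w_j(A'')=w_j(A)$. By (F3), its conditional mean is at most $(1-\beta\gamma)N_n(A)w_j(A)$. We iterate down to depth $r_n$. Since the leaves refine the cells of that depth,
\[
\bbE\Big[\sum_{A\text{ leaf}}\frac{N_n(A)}{n}\,w_j(A)\Big]\leq(1-\beta\gamma)^{r_n}\longrightarrow0.
\]
For $\delta>0$, let $U_{n,\delta}$ be the union of the leaves with $\max_jw_j(A)>\delta$. The last display shows that $N_n(U_{n,\delta})/n\to0$ in probability. Then \eqref{eq:phi} with $\alpha=1$ gives $\bbE[\mu(U_{n,\delta})]\to0$.

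Finally, for $\varepsilon>0$ and a compact set $H\subset\bbR^k$, there is $\delta>0$ such that every box that meets $H$ and has $\max_jw_j\leq\delta$ has diameter at most $\varepsilon$. Hence $\Lambda_n(\varepsilon)\leq\mu(H^c)+\mu(U_{n,\delta})$. Since $\mu(H^c)$ can be made arbitrarily small, (S2) follows.
\end{proof}

\end{document}
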